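# STEIN ESTIMATION ON BALLS: MINIMAX RISK, ADAPTATION AND ADMISSIBILITY WITH SHARP CONSTANTS

Claude

*Autonomous unpublished manuscript*

Let $X$ be $N(\xi,I)$ in dimension $q\ge3$, and let the loss be total squared error. Beran proved that Stein-type estimators are minimax and admissible on the ball $|\xi|^2\le qc$, for fixed $c$, up to errors $o(q)$. We determine the true size of these errors as $q\to\infty$:

- The minimax risk on the ball is found to within $o(1)$, uniformly in $c>0$. For fixed $c$, it is exponentially close to the minimax risk on the boundary sphere, and the maximum risk of the Stein estimator exceeds it by $2(1+c)/(1+2c)+o(1)$.
- The smallest excess over the minimax risk that one estimator can guarantee on all balls about the origin is $2-4\alpha q^{-1/3}+O(q^{-1/2})$, where $-\alpha=-2.338\ldots$ is the first zero of the Airy function. An explicit estimator attains this expansion. The Stein and positive-part estimators do not.
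- Neither of those two estimators can be improved uniformly on the ball by more than $4\Lambda(c)/q$, for any $q\ge3$. Here $\Lambda(c)$ is the first Dirichlet eigenvalue of a planar annulus. For fixed $c$, this bound is asymptotically attained.

*AMS subject classification:* Primary 62C20; secondary 62C15, 62J07.

*Key words and phrases:* Minimax, adaptation, $\epsilon$-admissible, high dimension, oracle inequality, Airy function.

## 1. Introduction.

Observe $X\sim N(\xi,I)$ in $R^q$, $q\ge3$, and let $R(\hat\xi,\xi)=E_\xi|\hat\xi-\xi|^2$. Write $T=|X|^2$, $\lambda=|\xi|^2$ and $m=q-2$. The estimator of James and Stein (1961) and its positive part are

$$\hat\xi_S=(1-m/T)X,\qquad \hat\xi_{PS}=(1-m/T)_+X .$$

Let $M(\lambda)$ be the minimax risk on the ball $|\xi|^2\le\lambda$, and $S(\lambda)$ the minimax risk on its boundary sphere. Comparison with the best linear estimator gives

$$S(\lambda)\le M(\lambda)\le L(\lambda):=q\lambda/(q+\lambda).\tag{1.1}$$

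Theorem 3.4 of Beran's report *Stein estimation in high dimensions and the bootstrap* concerns the balls $B_q(c)=\{|\xi|^2\le qc\}$ with $c$ fixed. In our scale, which is $q$ times his, it says that $M(qc)=qc/(1+c)+o(q)$. It also says that three families of estimators, which include $\hat\xi_S$ and $\hat\xi_{PS}$, attain this value and cannot be improved uniformly on $B_q(c)$ by more than $o(q)$.

The closest further results known to us are these.

(a) The three quantities in (1.1) agree to first order (Pinsker 1980, Marchand 1993; see Dicker 2016 for regression). The oracle inequality $R(\hat\xi_{PS},\xi)\le L(|\xi|^2)+2$ (Donoho and Johnstone 1995) gives adaptation with bounded error.

(b) $M(qc)=S(qc)$ when $c\le1$ (Marchand and Perron 2002). For large $q$, this equality fails once $c$ exceeds about $1.32$ (Dytso, Al, Poor and Shamai 2019).

(c) For fixed $q$ and growing radius, the second-order minimax risk is a Dirichlet eigenvalue (Bickel 1981, Levit 1981).

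(d) The estimator $\hat\xi_{PS}$ is dominated by explicit estimators (Shao and Strawderman 1994).

These results do not give the constant term of $M(qc)$ for general $c$, the least price of not knowing $c$, or the largest uniform improvement on $\hat\xi_{PS}$. This paper finds all three.

Section 2 compares $\hat\xi_S$ with the best estimator on a sphere, through inequalities valid for every $q\ge3$ and every radius. Section 3 states the main results. Theorem 3.2 gives the minimax risk and exhibits a transition at radius $q^{2/3}$. Theorem 3.3 gives the price of adaptation, and with it the best constant in the oracle inequality of (a) to second order. Theorem 3.4 replaces the $o(q)$ in Beran's admissibility statement by an exact multiple of $1/q$ for each of his estimators. Section 4 proves these theorems.

Several ideas are borrowed. The risk identities come from Brown (1971) and Stein (1981). The use of a principal eigenfunction to build both a prior and an estimator is due to Bickel and Levit. Sudijono, Dobriban and Tchetgen Tchetgen (2026) used that method to obtain an Airy correction in a different problem, the design of randomized experiments. The local perturbation of $\hat\xi_{PS}$ in the proof of Theorem 3.4 is in the spirit of Shao and Strawderman.

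## 2. The Sphere Submodel.

Let $f_{j,\lambda}$ be the $\chi^2_j(\lambda)$ density and $E_{j,\lambda}$ the corresponding expectation. We omit $j$ when $j=q$. This law is a mixture of central $\chi^2_{j+2N}$ laws, with $N$ Poisson of mean $\lambda/2$. Hence

$$\partial_T f_{j+2,\lambda}=\tfrac12(f_{j,\lambda}-f_{j+2,\lambda})=-\partial_\lambda f_{j,\lambda}.\tag{2.1}$$

The first three cumulants of $T$ are $q+\lambda$, $2(q+2\lambda)$ and $8(q+3\lambda)$. Chernoff's bound gives

$$P_\lambda(T\le q+\lambda-x)\le\exp\{-x^2/(4q+8\lambda)\},\qquad x\ge0.\tag{2.2}$$

Constants $C$ never depend on $q$, $\lambda$ or $T$.

**2.1. Exact theory.** For a real function $w$, put

$$\hat\xi_w=\hat\xi_S+w(T)X/T .$$

Its risk depends only on $\lambda$ and is written $R(\hat\xi_w,\lambda)$. Let $R_S(\lambda)=q-m^2E_\lambda T^{-1}$ be the risk of $\hat\xi_S$.

Give $\lambda$ a compactly supported prior $\pi$ and give $\xi$ a uniform direction. Let $b(\pi)$ be the Bayes risk and $p=\int f_\lambda\,d\pi$. The marginal density of $X$ is proportional to $p(T)T^{-m/2}$. The posterior mean is $X$ plus the gradient of its logarithm, so it equals $\hat\xi_{w_\pi}$ with $w_\pi=2Tp'/p$. Consequently

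$$\int R(\hat\xi_w,\lambda)\,d\pi=b(\pi)+\int (w-w_\pi)^2T^{-1}p\,dT.\tag{2.3}$$

Taking $w=0$ gives

$$b(\pi)=\int R_S\,d\pi-J(\pi),\qquad J(\pi)=4\int T\,p'^2/p\;dT.\tag{2.4}$$

Let $A_q=I_{q/2}/I_{q/2-1}$ be the ratio of modified Bessel functions, and let $H(y)=y^{1/2}A_q(y^{1/2})$. When $\pi$ is a point mass at $\lambda$, the posterior mean is $H(\lambda T)X/T$ and has risk $S(\lambda)$ on the sphere (Beran, Theorem 2.1). Thus

$$w_\lambda:=2Tf_\lambda'/f_\lambda=H(\lambda T)-T+m,\qquad R(\hat\xi_w,\lambda)=S(\lambda)+E_\lambda[(w-w_\lambda)^2/T].\tag{2.5}$$

If $\hat\xi_w$ has finite risk and $v$ is bounded, subtraction yields

$$R(\hat\xi_{w+v},\lambda)-R(\hat\xi_w,\lambda)=E_\lambda\frac{v^2+2vw}{T}-4\int vf_\lambda'\,dT.\tag{2.6}$$

For Lipschitz $v$, the last term equals $+4E_\lambda v'$. Since $H\ge0$, (2.5) also shows that

$$R(h(T)_+X,\lambda)\le R(h(T)X,\lambda)-E_\lambda[Th^2 1\{h<0\}].\tag{2.7}$$

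**2.2. Properties of $H$.** The product formula for Bessel functions gives $H(y)=\sum_i2y/(y+z_i^2)$, where the $z_i$ are the positive zeros of $J_{q/2-1}$. So $H$ is increasing and concave, $H(0)=0$, and $0\le-yH''\le2H'$.

The equation $A_q'=1-(q-1)A_q/z-A_q^2$ becomes

$$2yH'=y-mH-H^2.\tag{2.8}$$

Differentiating gives $(q+2H)H'=1-2yH''$. Therefore $H'(0)=1/q$ and

$$1\le(q+2H)H'\le1+4H',\qquad H^2+mH\le y\le H^2+qH.\tag{2.9}$$

The last inequality follows by integrating the first. Bounds of this kind go back to Amos (1974).

**2.3. Risk bounds.** Put $G(\lambda)=R_S(\lambda)-S(\lambda)$ and $\bar G(\lambda)=2(q+\lambda)/(q+2\lambda)$.

THEOREM 2.1. *For every $q\ge3$ and $\lambda\ge0$,*

$$\frac{2(q+\lambda)}{q+2\lambda+12}\le G(\lambda)\le\bar G(\lambda)\le2 .\tag{2.10}$$

*In particular, $0\le\bar G-G\le24/q$.*

PROOF. Integration by parts gives $E_\lambda w_\lambda=-2$, so $E_\lambda H(\lambda T)=\lambda$. It also gives

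$$G=E_\lambda[w_\lambda^2/T]=2\int w_\lambda f_\lambda'\,dT=2-2\lambda E_\lambda H'(\lambda T).$$

By (2.9) and Jensen's inequality, $E_\lambda H'\ge E_\lambda(q+2H)^{-1}\ge(q+2\lambda)^{-1}$. This is the upper bound.

With $a=q+\lambda$, integration by parts gives $E_\lambda[w_\lambda(T-a)]=-2a$. By Cauchy–Schwarz,

$$4a^2\le G\,E_\lambda[T(T-a)^2]=G\,[2a(q+2\lambda)+8(q+3\lambda)].$$

The lower bound follows because $q+3\lambda\le3a$. ∎

LEMMA 2.2. *The function $R_S$ is increasing and concave, and*

$$R_S(\lambda)\ge L(\lambda)+\frac{2q}{q+\lambda},\qquad\int|f_\lambda'|\,dT\le\frac2{(q+\lambda)^{1/2}}.\tag{2.11}$$

*As $q\to\infty$, uniformly in $t\ge0$, we have $R_S'(qt)=(1+o(1))(1+t)^{-2}$ and*

$$S(qt)=\frac{qt}{1+t}-\frac{2t^4}{(1+t)^3(1+2t)}+O(q^{-1}).\tag{2.12}$$

PROOF. We have $E_\lambda T^{-1}=E(m+2N)^{-1}$ and

$$1=mE(m+2N)^{-1}+\lambda E(q+2N)^{-1}.$$

Since $(m+2N)/(q+2N)\ge m/q$, it follows that $E_\lambda T^{-1}\le q/\{m(q+\lambda)\}$, a bound of Casella and Hwang (1982). This gives the first part of (2.11). The second follows from $\int|f'_\lambda|\le\frac12(G\,E_\lambda T^{-1})^{1/2}$.

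Next, $R_S'(\lambda)=m^2E[(m+2N)^{-1}(q+2N)^{-1}]$, which is positive and decreasing. Put $a=m+\lambda$. Because $P(2N<\lambda/2)\le e^{-\lambda/16}$, we have $E(m+2N)^{-j}\le C_ja^{-j}$ for each $j$. Also $(m+2N)/a\to1$ in probability, uniformly in $\lambda$. The approximation to $R_S'$ follows.

With $D=2N-\lambda$,

$$\frac1{a+D}=\frac1a-\frac D{a^2}+\frac{D^2}{a^3}-\frac{D^3}{a^4}+\frac{D^4}{a^4(a+D)}.$$

Here $ED^2=2\lambda$, $ED^3=4\lambda$ and $ED^8\le Ca^4$. So $E_\lambda T^{-1}=a^{-1}+2\lambda a^{-3}+O(a^{-3})$, and uniformly in $t$,

$$R_S(qt)=\frac{qt}{1+t}+\frac{2(1+2t+2t^2)}{(1+t)^3}+O(q^{-1}).$$

This is Beran's expansion (3.36). Subtracting $\bar G(qt)$ and using Theorem 2.1 gives (2.12). ∎

The next bound is of van Trees type.

LEMMA 2.3. *Let $\psi$ be Lipschitz and compactly supported on $[0,\infty)$, with $\psi(0)=0$ and $\int\psi^2=1$. If $\pi$ has density $\psi^2$, then*

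$$J(\pi)\le16\int(q+\lambda)\psi'(\lambda)^2\,d\lambda .$$

PROOF. By (2.1), $p'=\int f_{q-2,\lambda}(\psi^2)'\,d\lambda$. Cauchy–Schwarz gives

$$p'^2/p\le4\int(f_{q-2,\lambda}^2/f_\lambda)\,\psi'^2\,d\lambda .$$

Again by (2.1), $f_{q-2,\lambda}/f_\lambda=1+w_\lambda/T$. Finally,

$$E_\lambda[T(1+w_\lambda/T)^2]=q+\lambda-4+G(\lambda)\le q+\lambda.\qquad∎$$

## 3. The Full Model.

**3.1. Beran's estimators.** Fix a real number $d$, on which constants may depend, and let $\hat\lambda=(T-q+d)_+$. Beran's theorem covers

$$\hat\xi_1=(T-q+d)X/T,\qquad\hat\xi_2=\hat\lambda X/T,\qquad\hat\xi_3=H(\hat\lambda T)X/T.$$

For $d=2$, the first two are $\hat\xi_S$ and $\hat\xi_{PS}$. For $\tau=1+t>1/2$, define

$$\omega_1(\tau)=\omega_2(\tau)=d-2,\qquad\omega_3(\tau)=d-2-\frac{dt}{1+2t}+\frac{2t^2}{(1+2t)^2}.$$

LEMMA 3.1. *Each $\hat\xi_i$ has the form $\hat\xi_w$ with $w=\iota(m-T)_++\beta(T)$ and $|\beta|\le C$. Here $\iota=0$ for $i=1$, and $\iota=1$ otherwise. For each fixed $K$, we have $\beta(T)=\omega_i(T/q)+O(q^{-1})$ uniformly on $q+|d|\le T\le Kq$. For every $\lambda$,*

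$$-4P_\lambda(T<m)-Cq^{-1/2}\le R(\hat\xi_i,\lambda)-R_S(\lambda)\le Cq^{-1/2}.\tag{3.1}$$

PROOF. The claims about $\beta$ are immediate for $i=1,2$. For $i=3$, one adds $H(y)-\hat\lambda$ to the function $\beta$ for $i=2$, where $y=\hat\lambda T=\hat\lambda(\hat\lambda+q-d)$.

If $x\ge0$ solves $x^2+ax=y$ with $a>0$, then $|x-\hat\lambda|\le|q-d-a|$. Taking $a=m$ and $a=q$ in (2.9) gives $|H(y)-\hat\lambda|\le|d|+2$. By (2.8),

$$(H-\hat\lambda)(H+\hat\lambda+q)=-d\hat\lambda+2H-2yH'.$$

On the stated range put $T=q(1+t)$. Then $H=qt+O(1)$ and, by (2.9), $qH'=(1+2t)^{-1}+O(q^{-1})$. Substitution yields $\omega_3$.

By (2.6) and (2.7), $0\le R_S(\lambda)-R(\hat\xi_{PS},\lambda)\le4P_\lambda(T<m)$. Stochastic ordering gives $E_\lambda[(m-T)_+^2/T]\le G(0)=2$. Apply (2.6) with $v=\beta$, using this bound, $E_\lambda T^{-1}\le1/m$, Cauchy–Schwarz and (2.11). It shows that adding $\beta$ changes the risk by $O(q^{-1/2})$. ∎

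**3.2. The minimax risk.** Let $\varphi$ be the standard normal density. For a probability $\nu$ on $[0,\infty)$, let $I(\nu)$ be the Fisher information of $\nu*\varphi$. By Brown's identity, $1-I(\nu)$ is the Bayes risk for estimating $\theta\sim\nu$ from one $N(\theta,1)$ observation. Define

$$F(\kappa)=\sup_\nu\Big\{1-I(\nu)-\kappa\int\theta\,d\nu\Big\},\qquad\kappa\ge0,\tag{3.2}$$

where $\nu$ ranges over probabilities with finite mean. We show in Section 4 that $F$ is continuous and nonincreasing, with $F(0)=1$, $F(\infty)=0$, and $F(\kappa)<1$ for $\kappa>0$.

THEOREM 3.2. (a) *As $q\to\infty$, uniformly in $c>0$,*

$$M(qc)=\frac{qc}{1+c}-\frac{2c^4}{(1+c)^3(1+2c)}+F(2q^{1/2}c^{-3/2})+o(1).\tag{3.3}$$

(b) *Fix $c>0$. There are $\eta,\gamma,C>0$, depending only on $c$, with the following property. Let $\tilde T$ be the point nearest to $T$ in $[q(1+c-\eta),q(1+c+\eta)]$, and let $\tilde\xi=H(qc\tilde T)X/\tilde T$. For all large $q$,*

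$$S(qc)\le M(qc)\le\sup_{B_q(c)}R(\tilde\xi,\xi)\le S(qc)+Ce^{-\gamma q}.$$

*In particular, the first two terms of (3.3) give $M(qc)$ with error $O(q^{-1})$.*

(c) *Fix $d$ and $c_0>0$. For $i=1,2,3$, uniformly in $c\ge c_0$,*

$$\sup_{B_q(c)}R(\hat\xi_i,\xi)-M(qc)=\frac{2(1+c)}{1+2c}-F(2q^{1/2}c^{-3/2})+o(1).$$

Along a sequence $c_q\ge c_0$, the excess in (c) therefore vanishes if and only if $c_q/q^{1/3}\to\infty$. Equivalently, the radius must grow faster than $q^{2/3}$.

**3.3. The price of adaptation.** The largest excess of $\hat\xi$ over the minimax risk, among all balls about the origin, is

$$\Delta(\hat\xi)=\sup_{\lambda\ge0}\Big\{\sup_{|\xi|^2\le\lambda}R(\hat\xi,\xi)-M(\lambda)\Big\}=\sup_\xi\{R(\hat\xi,\xi)-M(|\xi|^2)\}.$$

The two expressions agree because $M$ is nondecreasing.

Let Ai and Bi be the Airy functions, and let $-\alpha$ be the largest zero of Ai. For large $q$, put

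$$n=q-6q^{1/2},\qquad \ell=\log q,\qquad y_0=-\alpha+n^{-1/6},\qquad \chi=\mathrm{Bi}'(\ell)\,\mathrm{Ai}-\mathrm{Ai}'(\ell)\,\mathrm{Bi}.$$

With $y(T)=\min\{\ell,\;y_0+(T-n)_+/(2n^{2/3})\}$, define

$$w_A(T)=2n^{1/3}\,\frac{\chi'(y(T))}{\chi(y(T))},\qquad\hat\xi_A=\Big[1-\frac{q-2-w_A(T)}T\Big]_+X .\tag{3.4}$$

THEOREM 3.3. *Parts (a) and (b) hold with an absolute constant $C$.*

(a) *For every $q\ge3$ and every estimator $\hat\xi$,*

$$\sup_\xi\{R(\hat\xi,\xi)-L(|\xi|^2)\}\ge2-4\alpha q^{-1/3}-Cq^{-2/3}.$$

(b) *For all large $q$ and every $\xi\in R^q$,*

$$R(\hat\xi_A,\xi)\le S(|\xi|^2)+2-4\alpha q^{-1/3}+Cq^{-1/2}.$$

(c) *$\Delta(\hat\xi_S)=2$. For fixed $d$ and $i=1,2,3$, we have $\Delta(\hat\xi_i)=2+O\{(q^{-1}\log q)^{1/2}\}$.*

By (1.1), parts (a) and (b) give

$$\inf_{\hat\xi}\Delta(\hat\xi)=2-4\alpha q^{-1/3}+O(q^{-1/2}).\tag{3.5}$$

The same expansion holds with either $L$ or $S$ as the benchmark in place of $M$. These are large-$q$ statements, and we make no claim about $\hat\xi_A$ in small dimensions.

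**3.4. Approximate admissibility.** The largest uniform improvement on $\hat\xi$ over the ball is

$$\epsilon_q(\hat\xi,c)=\sup_{\tilde\xi}\inf_{\xi\in B_q(c)}\{R(\hat\xi,\xi)-R(\tilde\xi,\xi)\}.$$

In Beran's normalization, $\hat\xi$ is $\epsilon$-admissible on $B_q(c)$ if $\epsilon>\epsilon_q/q$, and is not if $\epsilon<\epsilon_q/q$.

Let $\Lambda(c)$ be the first Dirichlet eigenvalue of the Laplacian on the planar annulus $1<|x|<(1+c)^{1/2}$. Define also

$$\mu_i(c)=\min\int_1^{1+c}(4\tau\psi'-\omega_i\psi)^2\tau^{-1}d\tau,\tag{3.6}$$

where $\psi$ vanishes at both endpoints and $\int\psi^2=1$. This minimum is positive. When $\omega_i=0$, the substitution $\tau=r^2$ shows that it equals $4\Lambda(c)$.

THEOREM 3.4. (a) *For every $q\ge3$ and $c>0$,*

$$\epsilon_q(\hat\xi_{PS},c)\le\epsilon_q(\hat\xi_S,c)\le4\Lambda(c)/q .$$

(b) *For fixed $c>0$ and $d$, and for $i=1,2,3$,*

$$\lim_{q\to\infty}q\,\epsilon_q(\hat\xi_i,c)=\mu_i(c).$$

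*In particular, the limit is $4\Lambda(c)$ for both $\hat\xi_S$ and $\hat\xi_{PS}$.*

Thus the arbitrary fixed $\epsilon$ of Beran's theorem can be replaced, for these two estimators, by $(4\Lambda(c)+o(1))q^{-2}$, and by nothing asymptotically smaller.

## 4. Proofs.

**PROOF OF THEOREM 3.2.**

*Properties of $F$.* Suppose $\nu_j\Rightarrow\nu$. The densities $g_j=\nu_j*\varphi$ and their derivatives converge pointwise, and

$$g_j'(y)^2/g_j(y)\le\int(y-\theta)^2\varphi(y-\theta)\,d\nu_j .$$

The right side converges pointwise. It has integral one, as does its limit. By generalized dominated convergence, $I$ is weakly continuous. Hence finitely supported $\nu$ suffice in (3.2).

We have $0<I\le1$, $I(\delta_0)=1$ and $\inf I=0$. Thus $F(0)=1$ and $F\ge0$. As a finite supremum of nonincreasing affine functions on $[0,\infty)$, $F$ is continuous and nonincreasing. For $\kappa>0$, only priors with mean at most $1/\kappa$ matter. They form a weakly compact set, which shrinks to $\delta_0$ as $\kappa\to\infty$. So $F(\kappa)<1$ and $F(\infty)=0$.

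*Setting for (a).* Take any sequence $c=c_q$ along which $2q^{1/2}c^{-3/2}\to\kappa\in[0,\infty]$, and put $\lambda_0=qc$. By (2.12), it suffices to prove that $M(\lambda_0)-S(\lambda_0)\to F(\kappa)$. We pass to subsequences freely. Define

$$\sigma^2=2(q+2\lambda_0),\qquad\theta=(\lambda_0-\lambda)/\sigma,\qquad Y=(q+\lambda_0-T)/\sigma .$$

Along convergent sequences of $\theta$, the central limit theorem gives $Y\Rightarrow N(\theta,1)$. By Lemma 2.2, $\kappa_q:=\sigma R_S'(\lambda_0)\to\kappa$. If $\kappa<\infty$, then $c\to\infty$ and $\bar G(\lambda_0)\to1$.

*Upper bound in (a).* If $\kappa=0$, use $M(\lambda_0)\le R_S(\lambda_0)\le S(\lambda_0)+\bar G(\lambda_0)$.

Suppose $\kappa>0$. The ball is compact, so by the minimax theorem and invariance there is a prior $\pi_q$ on $[0,\lambda_0]$ with $b(\pi_q)=M(\lambda_0)$. Let $\nu_q$ be the induced law of $\theta$. Equation (2.4) and the concavity of $R_S$ give

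$$0\le M(\lambda_0)-S(\lambda_0)\le\bar G(\lambda_0)-\kappa_q\int\theta\,d\nu_q-J(\pi_q).\tag{4.1}$$

Hence $\kappa_q\int\theta\,d\nu_q\le2$. We may assume that $\nu_q\Rightarrow\nu$, with $\nu=\delta_0$ if $\kappa=\infty$. The marginal law of $Y$ then converges to $\nu*\varphi$.

For $u\in C_c^1(R)$, put $v=-2(q+\lambda_0)\sigma^{-1}u(Y)$. The average risk of $\hat\xi_v$ is at least $b(\pi_q)$. So (2.4) and (2.6) give

$$J(\pi_q)\ge-\bar G(\lambda_0)\,E[(q+\lambda_0)T^{-1}u(Y)^2+2u'(Y)].$$

On the support of $u$, $(q+\lambda_0)/T\to1$ uniformly. Let $q\to\infty$ and then take the supremum over $u$. This gives $\liminf J(\pi_q)/\bar G(\lambda_0)\ge I(\nu)$. Inserting this in (4.1) yields the upper bound $0$ if $\kappa=\infty$. Otherwise it yields $1-I(\nu)-\kappa\int\theta\,d\nu\le F(\kappa)$.

*Lower bound in (a).* Since $M\ge S$, we may assume $\kappa<\infty$. Fix $\nu=\sum\nu_i\delta_{\theta_i}$ with finite support. For large $q$, the points $\lambda_i=\lambda_0-\sigma\theta_i$ lie in $[0,\lambda_0]$. Put $\pi=\sum\nu_i\delta_{\lambda_i}$. Since $w_\pi=\sum\nu_if_{\lambda_i}w_{\lambda_i}/p$, (2.5) gives

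$$b(\pi)=\sum_i\nu_iS(\lambda_i)+\sum_{i<j}\nu_i\nu_j\int\frac{f_{\lambda_i}f_{\lambda_j}}p\,\frac{\{H(\lambda_iT)-H(\lambda_jT)\}^2}T\,dT.\tag{4.2}$$

By Theorem 2.1 and Lemma 2.2, $S(\lambda_i)=S(\lambda_0)-\kappa\theta_i+o(1)$.

For bounded $Y$, we have $T\sim\lambda_0$ and $\sigma^2\sim4\lambda_0$. By (2.9), $H'\sim1/(2\lambda_0)$ between $\lambda_iT$ and $\lambda_jT$. The last fraction in (4.2) therefore tends to $(\theta_i-\theta_j)^2$.

By (2.11), the densities of $Y$ under $\lambda_i$ have bounded total variation. Helly's theorem and the central limit theorem show that, along a subsequence, they converge almost everywhere to $\varphi(y-\theta_i)$. By Fatou's lemma, the lower limit of the second sum in (4.2) is at least

$$\sum_{i<j}\nu_i\nu_j(\theta_i-\theta_j)^2\int\frac{\varphi(y-\theta_i)\varphi(y-\theta_j)}{\nu*\varphi(y)}\,dy .$$

This is the expected posterior variance of $\theta$, namely $1-I(\nu)$. Since $M(\lambda_0)\ge b(\pi)$, taking the supremum over $\nu$ completes (a).

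*Part (b).* Write $\tilde\xi=h(T)X$, take $\eta<\min(c,1)$, and let $\mathcal I$ be the interval in the statement. Constants here depend on $c$ but not on $\eta$. By (2.9),

$$h=c/(1+c)+O(\eta)+O(q^{-1})$$

everywhere. Also $h'=0$ off $\mathcal I$. On $\mathcal I$, the inequality $0\le yH'\le H$ gives $|h'|\le h/T\le C/q$.

Stein's identity and (2.1) give $E_\xi[h\,\xi'X]=\lambda E_{q+2,\lambda}h$. The risk of $\tilde\xi$ is therefore

$$D(\lambda)=\lambda+E_{q,\lambda}[Th^2]-2\lambda E_{q+2,\lambda}h .$$

By (2.1),

$$D'(\lambda)=E_{q+2,\lambda}[(1-h)^2+2Thh']-2\lambda E_{q+4,\lambda}h' .$$

By (2.1) and (2.11), $\|f_{q+4,\lambda}-f_{q+2,\lambda}\|_1\le4q^{-1/2}$. Hence, uniformly in $\lambda\le qc$,

$$D'(\lambda)=E_{q+2,\lambda}[(1-h)^2+2(Th-\lambda)h']+O(q^{-1/2}).$$

On $\mathcal I$, we have $|Th-\lambda|\le C\eta q+C+|T-q-\lambda|$. It follows that

$$D'(\lambda)\ge(1+c)^{-2}-C\eta-Cq^{-1/2}.$$

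Fix $\eta$ small. For large $q$, the risk then increases on $[0,qc]$.

Both $h$ and $H(qcT)/T$ take values in $[0,c]$, and they agree on $\mathcal I$. By (2.5),

$$D(qc)-S(qc)\le c^2E_{qc}[T\,1\{T\notin\mathcal I\}],$$

which is exponentially small by Chernoff's bound.

*Part (c).* By (3.1), (2.2) and the monotonicity of $R_S$, the maximum risk of $\hat\xi_i$ is $R_S(qc)+o(1)$, uniformly in $c\ge c_0$. Now apply Theorem 2.1 and part (a). ∎

**PROOF OF THEOREM 3.3.**

*Part (a).* By (2.11), $R_S(\lambda)-L(\lambda)\ge2-2\lambda/q$. For $\psi$ as in Lemma 2.3, that lemma and (2.4) show that the supremum in (a) is at least

$$b(\pi)-\int L\,d\pi\ge2-\int\{2q^{-1}\lambda\psi^2+16(q+\lambda)\psi'^2\}\,d\lambda .$$

Let $g(x)$ be proportional to $\mathrm{Ai}(x-\alpha)$ on $[0,\infty)$, with $\int g^2=1$. Then $g(0)=0$ and $-g''+xg=\alpha g$. Take

$$\psi(\lambda)=(2q^{2/3})^{-1/2}g\{\lambda/(2q^{2/3})\}.$$

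This choice is justified by smooth truncation, since $g$ and $g'$ decay exponentially. The integral equals

$$4q^{-1/3}\int(xg^2+g'^2)\,dx+8q^{-2/3}\int xg'^2\,dx=4\alpha q^{-1/3}+Cq^{-2/3}.$$

*Part (b).* The function $\chi$ satisfies $\chi''=y\chi$ and $\chi'(\ell)=0$. It is a positive multiple of $\mathrm{Ai}+\delta\,\mathrm{Bi}$, where the standard Airy asymptotics give

$$\delta=-\mathrm{Ai}'(\ell)/\mathrm{Bi}'(\ell)\sim\tfrac12\exp(-\tfrac43\ell^{3/2})=o(q^{-1}).$$

Both Airy functions are positive on $[0,\infty)$, and Ai is positive on $(-\alpha,0]$ with a simple zero at $-\alpha$. Hence, for large $q$, $\chi>0$ on $[y_0,\ell]$ and $\chi'(y_0)/\chi(y_0)\sim n^{1/6}$.

So $w=w_A$ is bounded and Lipschitz. For $T\le n$, it equals a constant $w_0=(2+o(1))q^{1/2}$. It vanishes for $T\ge T_\ell:=n+2n^{2/3}(\ell-y_0)$.

Define

$$V(T)=\begin{cases}2T/(2T-q),&T\ge q,\\ 2-2(T-q)/q,&T<q.\end{cases}$$

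This function is convex and decreasing, and $V(q+\lambda)=\bar G(\lambda)$. Theorem 2.1 and Jensen's inequality give $G(\lambda)\le E_\lambda V(T)$. For large $q$, we have $T-m+w_0<0$ whenever $T\le n$. By (2.6) and (2.7),

$$R(\hat\xi_A,\lambda)-S(\lambda)\le E_\lambda U(T),$$

where

$$U=V+\frac{w^2}T+4w'-\frac{(m-w_0-T)^2}T1\{T\le n\}.$$

We bound $U$ in three regions, for large $q$.

If $T\le n$, then $V\le4$, $m-T\ge5q^{1/2}$ and $m-T-2w_0\ge q^{1/2}$. Thus

$$U=V-(m-T)(m-T-2w_0)/T\le-1 .$$

If $n<T<T_\ell$, put $W=\chi'/\chi$, so that $W^2+W'=y$. Then

$$w^2/T+4w'\le4n^{-1/3}(W^2+W')=4n^{-1/3}y_0+2(T-n)/n .$$

Also $V(T)\le2-2(T-q)/q+4(T-q)^2/q^2$, and $|T-q|\le Cq^{2/3}\log q$ in this region. Adding the two bounds gives

$$U\le2-4\alpha q^{-1/3}+Cq^{-1/2}.$$

If $T>T_\ell$, then $U=V(T)\le V(T_\ell)=2-(4+o(1))q^{-1/3}\log q$. This proves (b).

*Part (c).* We have $R_S-M\le G\le2$, with equality at $\lambda=0$. So $\Delta(\hat\xi_S)=2$, and (3.1) gives $\Delta(\hat\xi_i)\le2+Cq^{-1/2}$.

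For the reverse bound, take $\lambda=2(q\log q)^{1/2}$. By (2.2), $P_\lambda(T<m)\le q^{-1+o(1)}$. Then (1.1), (2.11) and (3.1) give $\Delta(\hat\xi_i)\ge2q/(q+\lambda)-Cq^{-1/2}$. ∎

**PROOF OF THEOREM 3.4.**

*Upper bounds.* Let $\psi\in C_c^\infty(1,1+c)$ with $\int\psi^2=1$, and give $\lambda$ the prior density $q^{-1}\psi^2(1+\lambda/q)$. No estimator has average risk below $b(\pi)$. By (2.3),

$$\epsilon_q(\hat\xi_w,c)\le J(\pi)+\int w^2T^{-1}p\,dT-4\int wp'\,dT.\tag{4.3}$$

Lemma 2.3 gives $qJ(\pi)\le16\int\tau\psi'^2$. Taking $w=0$ and minimizing over $\psi$ proves (a) for $\hat\xi_S$. The assertion for $\hat\xi_{PS}$ follows because it dominates $\hat\xi_S$.

Now take $w$ from Lemma 3.1 and write $\omega=\omega_i$. On the support of $\pi$, the probability that $T<q+|d|$ is exponentially small under both $f_{q,\lambda}$ and $f_{q-2,\lambda}$. Also $T/q-(1+\lambda/q)\to0$ in probability, and $E(q/T)^2$ is bounded for large $q$. Therefore

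$$q\int w^2T^{-1}p\,dT\to\int\omega^2\psi^2\tau^{-1}d\tau .$$

The formula for $p'$ in the proof of Lemma 2.3 gives

$$q\int wp'\,dT=\int(\psi^2)'(\tau)\,E_{q-2,\,q(\tau-1)}w\;d\tau\to\int(\psi^2)'\omega\,d\tau .$$

Inserting these in (4.3) and minimizing over $\psi$ gives $\limsup q\epsilon_q\le\mu_i(c)$.

*Lower bound, step 1: the main perturbation.* Fix $0<\eta<1/4$. Let $\psi>0$ and $\mu_\eta$ be the first Dirichlet eigenfunction and eigenvalue of

$$-16(\tau\psi')'+(\omega^2/\tau+4\omega')\psi=\mu_\eta\psi\quad\text{on }(1-\eta,\,1+c+\eta).$$

This is the Euler equation of (3.6) on a larger interval, so $\mu_\eta\to\mu_i(c)$ as $\eta\to0$.

On $[1-\eta/2,1+c+\eta/2]$, put $k=4\tau\psi'/\psi-\omega$. Direct substitution shows that on this interval

$$(k^2+2k\omega)/\tau+4k'=-\mu_\eta .\tag{4.4}$$

Extend $k$ to a $C^1$ function supported in $[3/4,2+c]$.

Put $\tau=T/q$, $s=(T-m)/(2q^{1/2})$ and $s_-=\max(-s,0)$. We compare $\hat\xi_i=\hat\xi_w$ with $\hat\xi_{w+v}$, where

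$$v=k(\tau)+u(s).$$

Here $u$ is a Lipschitz function supported in $[-1,3]$. It is chosen below and does not depend on $q$. By (2.6) and Lemma 3.1, the risk difference is

$$q^{-1}E_\lambda[(k^2+2k\omega)/\tau+4k']+O(q^{-2})+q^{-1/2}E_\lambda\Phi_q(s),\tag{4.5}$$

where

$$\Phi_q=2u'+\frac{4\iota(k+u)s_-}\tau+\frac{u^2+2uk+2u\beta+2k(\beta-\omega)1\{s\le1\}}{q^{1/2}\tau}.$$

By (4.4) and Chebyshev's inequality, the first term of (4.5) is $-(\mu_\eta+o(1))/q$, uniformly in $\lambda\le qc$. It remains to choose $u$ so that $E_\lambda\Phi_q\le0$ for all $\lambda$ when $q$ is large.

For $i=1$, we have $\iota=0$ and $\beta=\omega$, so $u=0$ gives $\Phi_q=0$. Assume from now on that $\iota=1$.

*Step 2: choice of $u$.* Let $Z\sim N(\theta,1/2)$, and put

$$\Phi(s)=2u'(s)+4(k(1)+u(s))s_-,\qquad\Gamma(\theta)=E\Phi(Z).$$

Gaussian integration by parts gives

$$\Gamma(\theta)=4E[u(Z)(Z_+-\theta)]+4k(1)EZ_- .\tag{4.6}$$

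Let $u_1,u_2,u_3$ be the symmetric tent functions of height one on $[-1,0]$, $[0,1]$ and $[1,3]$. Take $u=A_1u_1-A_2u_2+u_3$. For any fixed $A_1$ and $A_2$, there is a constant $C$ such that $\Phi$, and $\Phi_q$ for all large $q$, are bounded above almost everywhere by

$$\bar\Phi(s)=C(1+|s|)1\{s\le2\}-1\{2<s<3\}.$$

Moreover, $E\bar\Phi(Z)<0$ for all large $\theta$. Indeed, its positive part contributes $O(e^{-(\theta-2)^2})$, while $P(2.5<Z<3)$ is at least a constant times $e^{-(\theta-2.5)^2}$.

First set $A_1=0$. By (4.6), we can choose $A_2$ so large that $\Gamma(0)<0$. Then $\Gamma$ is negative near zero by continuity, and for large $\theta$ by the preceding paragraph. Restoring $A_1$ adds $-4A_1\theta\,Eu_1(Z)$ to $\Gamma$. This term vanishes at zero and is strictly negative for $\theta>0$. Taking $A_1$ large handles the remaining compact interval, so that

$$\Gamma(\theta)<0\quad\text{for every }\theta\ge0.\tag{4.7}$$

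*Step 3: return to finite $q$.* With $u$ now fixed, choose $\theta_1$ at which $E\bar\Phi(Z)<0$, and put $\lambda_1=2q^{1/2}\theta_1$.

If $\lambda/(2q^{1/2})\to\theta\le\theta_1$, then $s\Rightarrow N(\theta,1/2)$, with bounded second moments. Also $\Phi_q\to\Phi$ locally uniformly, $|\Phi_q|\le C(1+|s|)$, and $\Phi$ has finitely many discontinuities. Hence $E_\lambda\Phi_q\to\Gamma(\theta)$. By (4.7) and compactness, $E_\lambda\Phi_q<0$ for all $\lambda\le\lambda_1$ when $q$ is large. In the same way, $E_{\lambda_1}\bar\Phi<0$ for large $q$.

For $\lambda\ge\lambda_1$, (2.5) shows that $f_\lambda/f_{\lambda_1}$ increases with $T$. Let $\rho>0$ be its value at $s=2$. Since $\bar\Phi$ is nonnegative to the left of $2$ and nonpositive to the right,

$$E_\lambda\Phi_q\le E_\lambda\bar\Phi\le\rho\,E_{\lambda_1}\bar\Phi<0 .$$

Thus (4.5) is at most $-(\mu_\eta+o(1))/q$, uniformly on $B_q(c)$. So $\liminf q\epsilon_q\ge\mu_\eta$, and letting $\eta\to0$ completes the proof. ∎

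## REFERENCES

AMOS, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.* **28** 239–251.

BERAN, R. Stein estimation in high dimensions and the bootstrap. Technical report, Universität Heidelberg.

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

CASELLA, G. and HWANG, J. T. (1982). Limit expressions for the risk of James–Stein estimators. *Canad. J. Statist.* **10** 305–309.

DICKER, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22** 1–37.

DONOHO, D. L. and JOHNSTONE, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90** 1200–1224.

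DYTSO, A., AL, M., POOR, H. V. and SHAMAI, S. (2019). On the capacity of the peak power constrained vector Gaussian channel: an estimation theoretic perspective. *IEEE Trans. Inform. Theory* **65** 3907–3921.

JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–380.

LEVIT, B. YA. (1981). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* **25** 552–568.

MARCHAND, É. (1993). Estimation of a multivariate mean with constraints on the norm. *Canad. J. Statist.* **21** 359–366.

MARCHAND, É. and PERRON, F. (2002). On the minimax estimator of a bounded normal mean. *Statist. Probab. Lett.* **58** 327–333.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

SHAO, P. Y.-S. and STRAWDERMAN, W. E. (1994). Improving on the James–Stein positive-part estimator. *Ann. Statist.* **22** 1517–1538.

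STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

SUDIJONO, T., DOBRIBAN, E. and TCHETGEN TCHETGEN, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
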